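\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage{xcolor}
\usepackage{framed}
\definecolor{shadecolor}{gray}{0.9}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\TopUp}{\textsc{TopUp}}

\title{Constant-Factor WEFX Allocations Exist for Additive Chores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the allocation of indivisible chores to agents with additive costs and unequal entitlements.
Lin, Wu and Zhou (2026) proved that weighted envy-freeness up to any item (WEFX) is achievable for binary costs, and that it can fail for bi-valued and for restricted additive costs.
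General instances therefore call for approximation, but constant factors were known only under equal entitlements.
We prove that a $(1+\sqrt2)$-WEFX allocation exists for any number of agents, any positive weights and any non-negative additive costs.
The allocation has a stronger property: every agent either receives at most one chore, or is weighted envy-free within a factor of $1+\sqrt2$ with no chore removed.
For this stronger property, no factor below $2$ can be guaranteed.
Our main tool is a fixed-point argument that sets prices and, at the same time, decides which agents leave the market with a single chore.
It leaves at most one agent undecided, and a short sequence of exchanges settles her bundle.
When the number of agents is constant, the allocation can be computed in polynomial time.
\end{abstract}

\section{Introduction}
In the chore allocation problem, a set $M$ of $m$ indivisible tasks must be divided among a set $N$ of $n$ agents, where agent $i$ has a non-negative additive cost function $c_i$.
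Envy cannot always be avoided, and a standard requirement is \emph{envy-freeness up to any item} (EFX)~\cite{CKM19}: after dropping any one of her chores, an agent should find her bundle no more costly than that of anyone else.
He and Tao~\cite{HT26} showed that EFX allocations of additive chores need not exist.
Guarantees for all instances must thus be approximate.

\paragraph{Approximate EFX.}
For agents with equal entitlements, such guarantees have improved quickly.
Zhou and Wu~\cite{ZW24} obtained a factor of $O(n^2)$, and Garg et al.~\cite{GMQ25} gave the first constant, namely $4$.
Garg and Murhekar~\cite{GM25} lowered it to $2$, using the fair and efficient allocations of Mahara~\cite{Mah25}.
A factor of $3+\varepsilon$ is attainable in polynomial time, as shown by Qin et al.~\cite{QFL26} and independently by Murhekar (see the account in~\cite{Pra26}).

\paragraph{Weighted Setting.}
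Agents often owe different shares of the work.
This is modeled by giving agent $i$ a weight $w_i>0$ and comparing bundles by their cost per unit of weight~\cite{CISZ21}.
Weighted envy-freeness up to \emph{one} item (WEF1) is always achievable for chores~\cite{SHY24,WZZ25}.
Much less is known about the weighted version of EFX, called WEFX.
Springer et al.~\cite{SHY24} gave a two-agent chore instance whose best WEFX factor is about $1.272$, and left the existence of approximate WEFX allocations open.
Lin et al.~\cite{LWZ26} recently computed allocations that are WEFX and fractionally Pareto optimal (fPO) for binary additive costs.
They also showed that exact WEFX fails in two of the nearest generalizations, bi-valued costs and restricted additive costs.

These counterexamples do not tell us how badly WEFX can fail.
To the best of our knowledge, no guarantee was known for general weighted instances, even with a factor that is an arbitrary function of $n$.

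\begin{center}\begin{minipage}{0.95\linewidth}
\noindent\textbf{Question.}
\textit{Does every additive chore instance admit an allocation that is WEFX within a universal constant factor, however unequal the entitlements are?}
\end{minipage}\end{center}

\subsection{Our Contribution}
We answer the question affirmatively.

\paragraph{Existence of Approximate WEFX Allocations.}
Lin et al.~\cite{LWZ26} point out that an agent who holds a zero-cost chore gains nothing from the removal of an item, so that WEFX asks for her to have no weighted envy at all.
We take this as our starting point and never rely on removing an item, unless it is the agent's only one.

\begin{center}\begin{minipage}{0.97\linewidth}
\begin{shaded}
\noindent{\bf Result 1} (Theorem~\ref{thm:main}){\bf .}
{\em For any number of agents with positive weights and non-negative additive costs, there exists a $(1+\sqrt2)$-WEFX allocation.
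Moreover, it can be chosen so that every agent $i$ with two or more chores satisfies $c_i(X_i)/w_i\le(1+\sqrt2)\cdot c_i(X_j)/w_j$ for all $j\in N$.}
\end{shaded}
\end{minipage}\end{center}

Together with~\cite{SHY24}, this places the optimal WEFX factor for additive chores between $1.272$ and $2.415$.
The stronger property in Result~1 cannot be guaranteed with a factor below $2$ (Section~\ref{sec:prelim}).
In the special case of equal weights, the factor $2$ of~\cite{GM25} remains better than ours.

The constant-factor proofs in~\cite{GMQ25,GM25} move whole bundles between agents, which is not possible when weights differ widely.
We instead let the agents of smallest weight leave the market, each taking one expensive chore, and divide the other chores among the remaining agents according to prices.
The two decisions depend on each other: prices determine how many agents can leave, and every departure changes the prices.
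We make both decisions with a single fixed-point argument.
Since agents leave in order of weight, at most one of them is on the boundary between leaving and staying.
The fixed point gives a factor of $2$ except for envy towards this agent, and an exchange procedure deals with her at the cost of raising the factor to $1+\sqrt2$.

\paragraph{Computation.}
Every step after the fixed point is efficient, and the fixed point itself can be found by enumeration when there are few agents.

\begin{center}\begin{minipage}{0.97\linewidth}
\begin{shaded}
\noindent{\bf Result 2} (Theorem~\ref{thm:compute}){\bf .}
{\em For a constant number of agents with rational weights and costs, an allocation as in Result~1 can be computed in polynomial time.}
\end{shaded}
\end{minipage}\end{center}

\subsection{Related Work}
Suksompong~\cite{Suk25} surveys fair division with entitlements. We mention the two lines of work closest to ours.

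\paragraph{Fairness with Entitlements.}
For goods, Neoh and Teh~\cite{NT25} obtained WEFX allocations under binary valuations, and Springer et al.~\cite{SHY24} gave a two-agent approximation whose factor depends on $m$.
For general additive chores, strong guarantees are known for several share-based notions.
These include weighted proportionality up to any item~\cite{LLW22}, and constant approximations of the AnyPrice share~\cite{FH23} and of the weighted maximin share~\cite{LWX25}.
Such notions bound an agent's own cost, but do not compare it with each of the other bundles.

\paragraph{Prices and Fixed Points.}
Certifying fairness through item prices follows Barman et al.~\cite{BKV18}.
Igarashi and Meunier~\cite{IM25} applied the KKM lemma to the coefficients of a weighted welfare objective.
Mahara~\cite{Mah25} combined this idea with prices and with a perturbation that makes the graph of tight pairs a forest, and proved that WEF1 and fPO allocations of chores exist.
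Our fixed-point and rounding steps are built on these ideas.
Treating expensive chores separately, and using the fact that an agent with one chore is automatically EFX, are ideas from~\cite{GMQ25,GM25}.
The new ingredients here are the removal of agents inside the fixed-point argument and the treatment of the boundary agent.

\section{Preliminary}\label{sec:prelim}
Let $N=[n]=\{1,\dots,n\}$.
Agent $i$ has a weight $w_i>0$ and an additive cost function $c_i$ with $c_i(e)\ge0$ for all $e\in M$.
Only ratios of weights matter, so we do not normalize their sum.
An \emph{allocation} $\bX=(X_1,\dots,X_n)$ is a partition of all of $M$ into possibly empty bundles.
We write $X-e$ for $X\setminus\{e\}$, and extend every function on chores additively to bundles.

\begin{definition}[$\beta$-WEFX]
For $\beta\ge1$, an allocation $\bX$ is $\beta$-WEFX if for all $i,j\in N$ and all $e\in X_i$,
$$\frac{c_i(X_i-e)}{w_i}\le\beta\cdot\frac{c_i(X_j)}{w_j}.$$
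\end{definition}

\begin{definition}[$\beta$-WEFS]
For $\beta\ge1$, an allocation $\bX$ is $\beta$-weighted envy-free except for singletons ($\beta$-WEFS) if for all $i,j\in N$ with $|X_i|\ge2$,
$$\frac{c_i(X_i)}{w_i}\le\beta\cdot\frac{c_i(X_j)}{w_j}.$$
\end{definition}

Every $\beta$-WEFS allocation is $\beta$-WEFX.
If $n\ge2$ agents of equal weight share $n+1$ chores of unit cost, then someone receives at least two chores and someone receives at most one.
Hence $\beta$-WEFS cannot be guaranteed for $\beta<2$.
Throughout the paper we set
$$\alpha=1+\sqrt2\quad\text{and}\quad\delta=\sqrt2-1,\qquad\text{so that}\qquad\alpha=2+\delta\quad\text{and}\quad\alpha\delta=1.$$

To control ties, we introduce a dummy agent $0$ with $c_0(e)=1$ for all $e\in M$. She never receives a chore.

\begin{definition}[Generic Instances]
An instance is generic if $m>n$, $w_1<\dots<w_n$, all costs are positive, and
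\begin{equation}\label{eq:generic}
\prod_{s=1}^k c_{i_s}(e_s)\ne\prod_{s=1}^k c_{i_{s+1}}(e_s)
\end{equation}
for all $k\ge2$, all distinct $i_1,\dots,i_k\in N\cup\{0\}$ and all distinct $e_1,\dots,e_k\in M$, where $i_{k+1}=i_1$.
\end{definition}

\begin{lemma}\label{lem:generic}
If every generic instance has an $\alpha$-WEFS allocation, then so does every instance.
\end{lemma}
\begin{proof}
If $m\le n$, give each agent at most one chore.
Otherwise, index the agents in non-decreasing order of weight.
The two sides of~\eqref{eq:generic} are different monomials in the costs, because for any $s$ with $i_s\ne0$ the variable $c_{i_s}(e_s)$ occurs only on the left.
Thus~\eqref{eq:generic} excludes the zero sets of finitely many non-zero polynomials, and the given instance is the limit of a sequence of generic ones.
As there are finitely many allocations, one of them is $\alpha$-WEFS along a subsequence.
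The defining inequalities are weak, so they also hold in the limit.
\end{proof}

We assume that the instance is generic until the proof of Theorem~\ref{thm:main}.

\section{A Market with Single-Chore Agents}\label{sec:market}
In this section, we construct an allocation that is $2$-WEFS except for envy towards one agent.
Section~\ref{sec:config} defines the prices that we need, Section~\ref{sec:fixed} proves that they exist, and Section~\ref{sec:round} turns them into an allocation.

\paragraph{High-Level Idea.}
Garg and Murhekar~\cite{GM25} start from an efficient allocation that is fair up to one item.
An agent who is too envious then takes over the bundle that she envies most, and hands her most costly chore to its owner.
To see why this fails with weights, let $w_1=1$ and $w_2=k^2$ for a large integer $k$.
Suppose that the agents have identical costs, with one chore of cost $k$ and $k^2+1$ chores of cost $1$.
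Giving agent~$1$ the large chore and one unit chore is WEF1 and fPO, but its WEFX factor is $k$, and the swap raises this factor to $k^3$.
A fair solution is to give agent~$1$ the large chore alone.
In general, a single chore is a suitable bundle as long as the others find it costly relative to its owner's weight.
We therefore reserve single chores for the agents of smallest weight, and require that these agents have no influence on prices.

\subsection{Prices and Configurations}\label{sec:config}
A \emph{rate vector} is a non-zero vector $\bt\in\mathbb{R}_{\ge0}^n$.
Agent $i$ is \emph{active} if $t_i>0$, and in that case her \emph{scaled cost} is $\bar c_i=c_i/t_i$.
Let $A$ be the set of active agents.
The \emph{price} of chore $e$ is
$$p(e)=\min_{i\in A}\bar c_i(e)=\Big(\max_{i\in N}\frac{t_i}{c_i(e)}\Big)^{-1},$$
which is a positive continuous function of $\bt$.
Chore $e$ is \emph{tight} for agent $i$ if $c_i(e)=t_i\cdot p(e)$.
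Every chore is tight for some agent, and only active agents have tight chores.

\begin{lemma}\label{lem:forest}
Fix $\bt$ and $\pi>0$.
Join every chore to the agents for whom it is tight, and join every chore of price $\pi$ to the dummy agent.
The resulting bipartite graph is a forest.
\end{lemma}
\begin{proof}
With $t_0=1/\pi$, every edge $(i,e)$ satisfies $c_i(e)=t_i\cdot p(e)$.
On a cycle $i_1,e_1,i_2,\dots,e_k,i_1$, both sides of~\eqref{eq:generic} would equal $\prod_s t_{i_s}p(e_s)$.
\end{proof}

In the next definition, $Z$ holds the chores intended for the single-chore agents $1,\dots,|Z|$.
We use the conventions $w_0=0$ and $w_{n+1}=\infty$.

\begin{definition}[Configuration]
A configuration at $\bt$ is a partition $(Z,\bY)=(Z,Y_1,\dots,Y_n)$ of $M$ with $|Z|\le n$ such that
\begin{itemize}
\item[(C1)] every chore in $Y_i$ is tight for agent $i$;
\item[(C2)] $p(z)\ge p(e)$ for all $z\in Z$ and $e\notin Z$;
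\item[(C3)] $p(z)\ge w_{|Z|}$ for all $z\in Z$, and $p(e)\le w_{|Z|+1}$ for all $e\notin Z$.
\end{itemize}
It is \emph{full} if $p(Y_i)\ge w_i$ for every agent $i>|Z|$.
It is \emph{low for agent $i$} if $i>|Z|$ and $p(Y_i)\le w_i$.
\end{definition}

Every rate vector has a configuration.
Indeed, sort the chores so that $p(e_1)\ge\dots\ge p(e_m)$.
Since the weights are increasing, the indices $j\in[n]$ with $p(e_j)\ge w_j$ form a possibly empty initial segment $\{1,\dots,r\}$.
Take $Z=\{e_1,\dots,e_r\}$ and assign every other chore to an agent for whom it is tight.

\begin{definition}[Balanced Rates]
A rate vector $\bt$ is balanced if some configuration at $\bt$ is full and, for every active agent $i$, some configuration at $\bt$ is low for $i$.
\end{definition}

These configurations may differ from one another, even in the size of $Z$.

\subsection{Existence of Balanced Rates}\label{sec:fixed}
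We use a classical variant of the KKM lemma, and include its proof for completeness.
Let $\Delta=\{(x_0,\dots,x_n)\in\mathbb{R}_{\ge0}^{n+1}:\sum_i x_i=1\}$.

\begin{lemma}\label{lem:kkm}
Suppose that closed sets $C_0,\dots,C_n\subseteq\Delta$ cover $\Delta$, and that each $C_i$ contains the facet $\{x\in\Delta:x_i=0\}$.
Then the sets have a common point.
\end{lemma}
\begin{proof}
Suppose not.
Then the functions $f_i(x)=\operatorname{dist}(x,C_i)/\sum_j\operatorname{dist}(x,C_j)$ are continuous and sum to $1$.
Let $u_i(x)=\max\{0,\frac1{n+1}-f_i(x)\}$ and $U(x)=\sum_iu_i(x)$.
Since the sets cover $\Delta$, we have $U(x)>0$.
By Brouwer's theorem, the map $x\mapsto(x+u(x))/(1+U(x))$ has a fixed point $x$, at which $u_i(x)=U(x)\cdot x_i$ for all $i$.
If $x_i>0$, this gives $f_i(x)<\frac1{n+1}$.
If $x_i=0$, then $x\in C_i$ and $f_i(x)=0$.
Hence $\sum_if_i(x)<1$, a contradiction.
\end{proof}

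\begin{lemma}\label{lem:balanced}
A balanced rate vector exists.
\end{lemma}
\begin{proof}
Let $\varepsilon=\min_{i\in N,e\in M}c_i(e)/w_n$ and $v=(1,0,\dots,0)\in\Delta$.
For $x\in\Delta\setminus\{v\}$, define a rate vector $\bt(x)$ by
$$t_i(x)=\frac{\varepsilon\cdot x_i}{(1-x_0)^2}\quad\text{for }i\in N,\qquad\text{so that}\qquad\sum_{i\in N}t_i(x)=\frac{\varepsilon}{1-x_0}.$$
Consider the sets
\begin{align*}
C_0&=\{x\ne v:\text{some configuration at $\bt(x)$ is full}\},\\
C_i&=\{x\ne v:\text{some configuration at $\bt(x)$ is low for $i$}\}\cup\{x:x_i=0\}\qquad\text{for }i\in N.
\end{align*}
We check the hypotheses of Lemma~\ref{lem:kkm}.
\begin{itemize}
\item \emph{Covering.} Every configuration is full or is low for some agent, and $v\in C_1$.
\item \emph{Facets.} Only $C_0$ needs an argument.
If $x_0=0$, then all rates are at most $\varepsilon$, so all prices are at least $w_n$.
Thus there is a configuration with $|Z|=n$, and it is vacuously full.
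\item \emph{Closedness.} There are finitely many partitions $(Z,\bY)$.
For each of them, all the conditions above are equalities or weak inequalities between continuous functions on $\Delta\setminus\{v\}$.
Hence $v$ is the only limit point that one of the sets could miss.
For $i\in N$ we have $v\in C_i$.
As $x\to v$, the largest rate tends to infinity, so $p(M)<w_1$ for all $x\ne v$ near $v$.
At such points every configuration has $Z=\emptyset$ and $p(Y_1)<w_1$, so none is full.
Thus $v$ is not a limit point of $C_0$.
\end{itemize}
Let $x$ be a common point.
Since $x\in C_0$, the vector $\bt(x)$ is defined and has a full configuration.
Every active agent $i$ has $x_i>0$, so $x\in C_i$ provides a configuration that is low for her.
\end{proof}

\subsection{From Balanced Rates to an Allocation}\label{sec:round}
Fix a balanced rate vector $\bt$ and a full configuration $(Z,\bY)$ at $\bt$.
Let $r=|Z|$ and $K=\{r+1,\dots,n\}$.
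We first show that the agents outside $K$ are inactive, with at most one exception.

\begin{lemma}\label{lem:boundary}
One of the following holds:
\begin{itemize}
\item[(I)] $A=K$;
\item[(II)] $r\ge1$, $A=K\cup\{r\}$, and a cheapest chore $h$ of $Z$ has $p(h)=w_r$.
\end{itemize}
\end{lemma}
\begin{proof}
Every $i\in K$ has $p(Y_i)\ge w_i>0$, and so is active.
Suppose that some $j\le r$ is active, and let $(Z',\bY')$ be low for $j$.
Since $|Z'|<j\le|Z|$, there is a chore $z\in Z\setminus Z'$.
Applying (C3) to both configurations gives
$$w_r\le p(z)\le w_{|Z'|+1}\le w_j.$$
The weights are strictly increasing, so $j=r$ and $p(z)=w_r$.
By (C3), no chore of $Z$ is cheaper than $z$.
\end{proof}

In Case~(II), we call $r$ the \emph{boundary agent}.
Let $Z_0=Z$ in Case~(I), and $Z_0=Z-h$ in Case~(II).
Put $a=|Z_0|+1$ and $R=M\setminus Z_0$.
In both cases $A=\{a,\dots,n\}$, no chore of $R$ is more expensive than a chore of $Z_0$, and
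\begin{equation}\label{eq:sizes}
p(z)\ge w_j\ \text{ for all $z\in Z_0$ and $j<a$},\qquad\quad p(e)\le w_a\ \text{ for all }e\in R.
\end{equation}

We call a bundle $X\subseteq R$ \emph{lean for agent $i$} if all its chores are tight for $i$, and either $X=\emptyset$ or $p(X-e)\le w_i$ for a most expensive chore $e\in X$.
Subsets of lean bundles are lean.
The low configurations allow us to make all bundles lean simultaneously.

\begin{lemma}\label{lem:lean}
The chores in $R$ can be divided among the active agents so that every bundle is lean for its owner.
\end{lemma}
\begin{proof}
Let $\pi=\max_{e\in R}p(e)$.
We claim that in every configuration $(Z',\bY')$ at $\bt$, all chores of $Z'$ have price at least $\pi$.
If $|Z'|\ge a$, this follows from (C3), since $w_a\ge\pi$ by~\eqref{eq:sizes}.
If $|Z'|<a$, note that at least $a$ chores have price at least $\pi$, namely those of $Z_0$ and one of $R$.
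One of them lies outside $Z'$, and the claim follows from (C2).

Take the forest of Lemma~\ref{lem:forest} for this $\pi$, restricted to the vertices $A\cup\{0\}\cup R$.
Root the component of the dummy agent at the dummy agent, and every other component at any of its agents.
Give each chore that has a child to one of its children, which is an agent in $A$.
A chore with no child has exactly one neighbor.
This neighbor is the unique agent for whom the chore is tight, and we give the chore to her.

Agent $i\in A$ receives a set $L_i$ of childless chores, and possibly her parent chore.
The chores in $L_i$ are not adjacent to the dummy agent, so their prices are below $\pi$.
Let $(Z',\bY')$ be low for $i$.
By the claim, $L_i$ is disjoint from $Z'$.
Since its chores are tight only for $i$, we get $L_i\subseteq Y'_i$, and hence $p(L_i)\le w_i$.
Therefore, the bundle of agent $i$ is lean.
\end{proof}

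Next, we use the full configuration to obtain lower bounds on the bundles.
When $K\ne\emptyset$, define
$$q(e)=\min_{i\in K}\bar c_i(e)\qquad\text{and}\qquad d_i(e)=\bar c_i(e)-q(e)\ge0\quad\text{for }i\in K.$$
Thus $q\ge p$ is the price set by the agents of $K$ alone, and $d_i$ is the amount by which agent $i$'s scaled cost exceeds it.
If $e$ is tight for $i\in K$, then $q(e)=p(e)$ and $d_i(e)=0$.
In particular, $q(Y_i)\ge w_i$ and $d_i(Y_i)=0$ for all $i\in K$.

The procedure \TopUp{} takes an allocation $\bX$ and repeats the following step for as long as possible:
\begin{quote}
pick $i\in K$ with $q(X_i)<w_i$, and move any chore of $Y_i\setminus X_i$ from its current owner to agent $i$.
\end{quote}
If $K=\emptyset$, the procedure does nothing.

\begin{lemma}\label{lem:topup}
\TopUp{} stops after at most $m$ moves, and never moves a chore of $Z$.
In its output $\bX'$, every agent $j\notin K$ has $X'_j\subseteq X_j$, and every agent $i\in K$ satisfies:
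\begin{itemize}
\item[(a)] $q(X'_i)\ge w_i$ and $X'_i\subseteq X_i\cup Y_i$;
\item[(b)] either $X'_i\subseteq X_i$, or $q(X'_i-e)<w_i$ for some $e\in X'_i\cap Y_i$.
\end{itemize}
\end{lemma}
\begin{proof}
If $q(X_i)<w_i\le q(Y_i)$, then $Y_i\setminus X_i$ is non-empty, so a move is available.
The sets $Z,Y_1,\dots,Y_n$ are disjoint, so no chore of $Z$ moves and no chore moves twice.
This proves everything except~(b).
For~(b), suppose that agent $i$ receives a chore, and let $e$ be the last one.
Just before this move her bundle had $q$-price below $w_i$.
Afterwards she keeps $e$ and can only lose other chores.
\end{proof}

We now give one chore of $Z_0$ to each inactive agent, divide $R$ as in Lemma~\ref{lem:lean}, and run \TopUp.
Let $\bX^0$ denote the result.

\begin{lemma}\label{lem:base}
In $\bX^0$, every inactive agent holds a single chore of $Z_0$, and every active agent holds a bundle that is lean for her.
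For every $i\in A$, and every agent $j$ that is not a boundary agent,
$$\bar c_i(X^0_i)\le w_i+w_a\le2w_i\qquad\text{and}\qquad\bar c_i(X^0_j)\ge p(X^0_j)\ge w_j.$$
In particular, $\bX^0$ is $2$-WEFS if Case~(I) holds or if $K=\emptyset$.
\end{lemma}
\begin{proof}
\TopUp{} leaves the inactive agents unchanged and hands out only tight chores.
So $p$ and $q$ agree on the bundles of $K$, and Lemma~\ref{lem:topup} shows that the bundles of all active agents remain lean.
The upper bound then follows from~\eqref{eq:sizes}.
The lower bound follows from~\eqref{eq:sizes} for inactive $j$, and from Lemma~\ref{lem:topup}(a) for $j\in K$.
Finally, there is no boundary agent in Case~(I), and if $K=\emptyset$ then only the boundary agent can hold more than one chore.
\end{proof}

\section{Approximate WEFX Allocations for Additive Costs}
In this section, we settle the boundary agent and prove our two theorems.

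\subsection{Settling the Boundary Agent}
By Lemma~\ref{lem:base}, it remains to consider Case~(II) with $K\ne\emptyset$.
Dividing all weights by $w_r$ and multiplying all rates by $w_r$ preserves everything above, so we assume $w_r=1$.
Then
\begin{equation}\label{eq:normal}
w_i\ge1\ \text{ for }i\in K,\qquad p(e)\le1\ \text{ for }e\in R,\qquad q(z)\ge p(z)\ge1\ \text{ for }z\in Z.
\end{equation}
We say that an agent $i\in K$ \emph{objects} to an allocation $\bX$ if $\bar c_i(X_i)/w_i>\alpha\cdot\bar c_i(X_r)$.

\paragraph{Algorithm Overview.}
Algorithm~\ref{alg:exchange} can finish in two ways.
Either agent $r$ holds a bundle to which nobody objects, or the agents of $K$ absorb her bundle and she leaves the market with the chore $h$.
An objection shows that her bundle is cheap for the objector.
If the objector nevertheless has no room for it, we show that the objector holds a single chore that is more expensive, and the two are exchanged.

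\begin{algorithm}[!ht]
\caption{Settling the Boundary Agent}\label{alg:exchange}
\KwIn{Balanced rates $\bt$, a full configuration $(Z,\bY)$ in Case (II) with $K\neq\emptyset$, and $\bX^0$}
$\bX\gets\bX^0$\;
\While{$X_r\ne\emptyset$}{
  \uIf{$q(X_r)\le\delta$}{
    Move each $e\in X_r$ to an agent $i\in K$ with $\bar c_i(e)=q(e)$\tcp*{spread}
  }
  \uElseIf{no agent objects}{
    \Return $\bX$\;
  }
  \Else{
    Pick an objecting agent $i\in K$\;
    \eIf{$\bar c_i(X_i)+\bar c_i(X_r)\le\alpha w_i$}{
      Move all chores of $X_r$ to agent $i$\tcp*{absorb}
    }{
      Pick $e\in X_i$ with the largest price $p(e)$\;
      $X_i\gets(X_i-e)\cup X_r$, and then $X_r\gets\{e\}$\tcp*{exchange}
    }
  }
}
Move $h$ from its owner to agent $r$\;
\Return $\TopUp(\bX)$\;
\KwOut{An $\alpha$-WEFS allocation}
\end{algorithm}

A spread step or an absorb step ends the loop, so every iteration other than the last is an exchange step.

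\begin{lemma}\label{lem:invariant}
Initially and after every exchange step, each $i\in K$ satisfies
\begin{equation}\label{eq:inv}
q(X_i)\ge w_i,\qquad\bar c_i(X_i)\le w_i+1,\qquad d_i(X_i)\le\delta.
\end{equation}
An agent who has taken part in an exchange never objects again.
Moreover, whenever an objecting agent $i$ is picked, we have $X_i=X_i^0$ and $d_i(X_r)<\delta$.
\end{lemma}
\begin{proof}
We use induction on the number of exchanges, with the additional invariant that
\begin{equation}\label{eq:settled}
\bar c_i(X_i)/w_i\le\alpha\cdot q(X_r)\qquad\text{for every $i\in K$ who has taken part in an exchange.}
\end{equation}
Initially,~\eqref{eq:inv} holds by Lemma~\ref{lem:base}, and~\eqref{eq:settled} is vacuous.

Suppose that the invariants hold and an objecting agent $i$ is picked.
Since $\bar c_i(X_r)\ge q(X_r)$, invariant~\eqref{eq:settled} shows that she has not taken part in an exchange.
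Thus $X_i=X_i^0$, which is non-empty and lean.
Let $e$ be a most expensive chore in it, and put
$$g=p(e)=q(e)=\bar c_i(e)\le1,\qquad L=\bar c_i(X_i)\le w_i+g,\qquad x=\bar c_i(X_r).$$
The objection gives
\begin{equation}\label{eq:object}
\alpha x<L/w_i\le1+g\le2.
\end{equation}
Hence $x<2/\alpha=2\delta$.
Since the spread step was not executed, we have $q(X_r)>\delta$, and so $d_i(X_r)=x-q(X_r)<\delta$.

Now suppose that an exchange is executed, so that $L+x>\alpha w_i$. Then
\begin{equation}\label{eq:overflow}
g+x>(\alpha-1)w_i\ge\sqrt2.
\end{equation}
If $x\ge g$, then~\eqref{eq:overflow} gives $x>1/\sqrt2$, whereas~\eqref{eq:object} gives $\alpha x<1+x$, that is, $x<1/\sqrt2$.
Therefore $x<g$, and~\eqref{eq:overflow} gives $g>1/\sqrt2$.
The new bundle $X'_i=(X_i-e)\cup X_r$ satisfies
\begin{align*}
d_i(X'_i)&=d_i(X_r)<\delta,\\
\bar c_i(X'_i)&=L-g+x<L\le w_i+1,\\
q(X'_i)&=L+x-g-d_i(X_r)>\alpha w_i-1-\delta=\alpha w_i-\sqrt2\ge w_i.
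\end{align*}
So~\eqref{eq:inv} is preserved.
The new bundle of agent $r$ has $q$-price $g>x\ge q(X_r)$, so~\eqref{eq:settled} is preserved for the agents who exchanged earlier.
It also holds for agent $i$, since $g>1/\sqrt2$ implies $\bar c_i(X'_i)/w_i<1+g<\alpha g$.
\end{proof}

\begin{lemma}\label{lem:correct}
Algorithm~\ref{alg:exchange} performs at most $n-1$ exchanges and returns an $\alpha$-WEFS allocation.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:invariant}, each agent of $K$ takes part in at most one exchange.
Every agent $j<r$ keeps her single chore, whose price is at least $1\ge w_j$.
We consider the two ways in which the algorithm can return.

\paragraph{Case 1: the algorithm returns inside the loop.}
Fix $i\in K$.
By~\eqref{eq:normal} and~\eqref{eq:inv}, we have $\bar c_i(X_i)\le2w_i$ and $\bar c_i(X_j)\ge q(X_j)\ge w_j$ for all $j\ne r$.
Her condition towards agent $r$ holds because she does not object.
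As for agent $r$, she holds a single chore if any exchange has occurred.
Otherwise $\bX=\bX^0$, and her conditions hold with factor $2$ by Lemma~\ref{lem:base}.

\paragraph{Case 2: the loop ends with $X_r=\emptyset$.}
We claim that at this moment every $i\in K$ satisfies
\begin{equation}\label{eq:before}
\bar c_i(X_i)\le\alpha w_i\qquad\text{and}\qquad d_i(X_i)\le\delta.
\end{equation}
If the loop is never entered, this follows from~\eqref{eq:inv}.
A spread step leaves $d_i(X_i)$ unchanged and increases $\bar c_i(X_i)$ by at most $\delta$, so afterwards $\bar c_i(X_i)\le w_i+1+\delta\le\alpha w_i$.
An absorb step changes only one bundle in $K$.
For that bundle, the first inequality is the condition of the step.
The second holds by Lemma~\ref{lem:invariant}, because $d_i(X^0_i)=0$ and the absorbed bundle adds less than $\delta$.

All chores of $R$, including $h$, are now held by agents of $K$.
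Moving $h$ to agent $r$ preserves~\eqref{eq:before}.
After this move, each agent $j\le r$ holds exactly one chore of $Z$, and \TopUp{} does not change that.
Let $\bX$ and $\bX'$ be the input and output of \TopUp, and fix $i\in K$.
By Lemma~\ref{lem:topup}(a) and~\eqref{eq:normal},
$$\bar c_i(X'_j)\ge q(X'_j)\ge w_j\qquad\text{for all }j\in N.$$
It thus suffices to show $\bar c_i(X'_i)\le\alpha w_i$.
If $X'_i\subseteq X_i$, this follows from~\eqref{eq:before}.
Otherwise, take $e\in X'_i\cap Y_i$ as in Lemma~\ref{lem:topup}(b).
We have $q(e)=p(e)\le1$, and $d_i(X'_i)\le d_i(X_i)+d_i(Y_i)\le\delta$. Hence
$$\bar c_i(X'_i)=q(X'_i-e)+q(e)+d_i(X'_i)<w_i+1+\delta\le\alpha w_i,$$
which completes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
Every chore instance with positive weights and non-negative additive costs has an allocation that is $(1+\sqrt2)$-WEFS, and hence $(1+\sqrt2)$-WEFX.
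\end{theorem}
\begin{proof}
By Lemma~\ref{lem:generic}, we may assume that the instance is generic.
Lemma~\ref{lem:balanced} provides balanced rates.
If Case~(I) of Lemma~\ref{lem:boundary} holds or $K=\emptyset$, then $\bX^0$ is $2$-WEFS by Lemma~\ref{lem:base}.
Otherwise, Lemma~\ref{lem:correct} applies.
\end{proof}

\subsection{Computation for a Constant Number of Agents}

\begin{theorem}\label{thm:compute}
For every fixed $n$, a $(1+\sqrt2)$-WEFS allocation of additive chores with rational weights and costs can be computed in time polynomial in the input length.
\end{theorem}
\begin{proof}
Assume $m>n$, as otherwise each agent can be given at most one chore.
We pass to a generic instance, find balanced rates, and then apply the constructions above.

\paragraph{Step 1: a generic instance.}
After scaling, all weights and costs are integers.
Let $D$ be the largest of the numbers $w_i$ and $c_i(M)$, and let $\eta=1/(20mD^3)$.
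We claim that increasing each weight and each cost by at most $\eta$ preserves every violation of $\alpha$-WEFS.
A violation has the form $u>\alpha v$, where $u=w_jc_i(X_i)$ and $v=w_ic_i(X_j)$ are integers in $[0,D^2]$.
Then $(u-v)^2-2v^2$ is a positive integer, and
$$u-\alpha v=\frac{(u-v)^2-2v^2}{u-v+\sqrt2\,v}\ge\frac1{2D^2}.$$
The perturbation does not decrease $u$, and it increases $v$ by at most $3mD\eta$.
As $3\alpha mD\eta<1/(2D^2)$, the claim follows.
So it suffices to solve any instance perturbed in this way.

Sort the agents by weight and add $i\eta/n$ to $w_i$.
Let $T=m^{O(n)}$ be the number of conditions~\eqref{eq:generic}.
We fix the costs one at a time, adding to each a number $k\eta/(T+1)$ with $k\in[T+1]$.
Once all other costs in a condition have been fixed at positive values, that condition rules out just one value of its last cost.
Hence a suitable $k$ always exists, and we obtain a generic instance in polynomial time.

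\paragraph{Step 2: balanced rates.}
An arrangement of polynomially many rational hyperplanes in $\mathbb{R}^n$ has polynomially many faces when $n$ is fixed.
A rational point in each face can be computed in polynomial time, by inserting the hyperplanes one at a time and testing sign patterns by linear programming.

Start with the hyperplanes $t_i=0$ and $t_i/c_i(e)=t_j/c_j(f)$, for agents $i\neq j$ and chores $e,f$.
On each face that consists of rate vectors, the active agents, the tight pairs and the order of the prices are constant.
By Lemma~\ref{lem:forest}, at most $n-1$ chores are tight for more than one agent.
So each face has at most $(m+1)^nn^n$ partitions $(Z,\bY)$ with $|Z|\le n$ that satisfy (C1) and (C2), and we list them all.

Now add the hyperplanes $c_i(e)=w_jt_i$ for all $i,j\in N$ and $e\in M$, and $c_i(Y_i)=w_it_i$ for all $i\in N$ and all listed partitions.
Since $p(e)=c_i(e)/t_i$ whenever $e$ is tight for $i$, each face of the refined arrangement determines which partitions are configurations, which are full, and which are low for each agent.
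Testing one point in every face therefore finds a balanced rate vector, which exists by Lemma~\ref{lem:balanced}, together with a full configuration.

\paragraph{Step 3: the allocation.}
The rounding in Lemma~\ref{lem:lean}, the procedure \TopUp{} and Algorithm~\ref{alg:exchange} take polynomially many steps.
Comparisons involving $\sqrt2$ are carried out exactly by squaring.
\end{proof}

\section{Conclusion and Open Problems}
We have shown that additive chores can always be allocated in a $(1+\sqrt2)$-WEFX manner, whatever the number of agents and their entitlements.
Two questions remain.
The first concerns the optimal factor.
Our argument exceeds $2$ only when settling the boundary agent, and we do not know whether $2$-WEFS allocations always exist.
Any WEFX guarantee below $2$ would have to exploit the removal of a chore from bundles with several chores.
The second concerns computation.
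Our algorithm is polynomial only for constant $n$, and it is open whether some constant WEFX factor can be achieved in polynomial time for an arbitrary number of agents, as it can for equal weights~\cite{QFL26}.

\end{document}
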